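# Learning Linear Utility Functions From Comparison Queries With Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many adaptively chosen pairwise comparisons are needed to estimate the weights of a linear utility function. Ge, Juba and Vorobeychik bounded this number in terms of the noise c.d.f. $F$ near zero. We show that it is governed instead by the modulus of continuity of $\sqrt F$. We give an algorithm for every symmetric noise law, and a lower bound against all adaptive algorithms. For Bradley–Terry and Thurstone–Mosteller noise, the bounds agree up to constants in the dimension, accuracy and confidence simultaneously. For every continuous noise law arising from i.i.d. utility perturbations, apart from one boundary case, they agree up to a factor $O(\log\log(1/\varepsilon))$ at accuracy $\varepsilon$. They also show that two laws with the same order of growth at zero can have polynomially different query complexities.

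## 1 Introduction

Systems that act on human preferences often acquire them by asking people to choose between two options and fitting a utility function to the answers. Reward models for language models are built this way. Since each answer is costly and may be wrong, one wants to know how few questions suffice.

Ge, Juba and Vorobeychik [1] posed this problem for linear utilities whose $m$ weights lie in the probability simplex. Their main positive result is that an active learner can estimate the weights to Euclidean error $\varepsilon$, with probability $1-\delta$, from noisy answers. Let $F$ be the noise c.d.f. and $g(r)=F(r)-\frac12$. Their algorithm bisects one coordinate at a time and repeats each comparison. Even ignoring a union bound, its query bound is of order
$$m\log\frac{\sqrt m}{\varepsilon}\cdot\frac{\log(1/\delta)}{g(\varepsilon/\sqrt{m-1})^2}.\tag{1}$$
Their theorem displays only the second factor, but their proof contains both. Section 6 shows that the second factor alone is not an upper bound.

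We ask *what the query complexity is for each given noise law*. Let $\omega$ be the modulus of continuity of $\sqrt F$, defined precisely in Section 3, and put
$$d(r)=\min\Big\{m,\ \frac{\log(e+mr^2)}{r^2}\Big\},\qquad r_j=2^{-j},\qquad J=\lceil\log_2(1/\varepsilon)\rceil .$$
We first show that $O(U)$ queries suffice, with an absolute constant, where
$$U=\sum_{j=0}^J\frac{d(r_j)}{\omega(r_j)^2}+\frac{\log(1/\delta)}{\omega(\varepsilon)^2}.\tag{2}$$
Compared with (1), the noise is measured at scale $\varepsilon$ rather than $\varepsilon/\sqrt m$, and the confidence term is additive. The dependence on $m$ becomes logarithmic once $m\gg\varepsilon^{-2}$. The learner also exploits the most informative utility gap, which need not be zero.

We then prove a lower bound for every $F$. In the random utility model of [1], it matches (2) up to $O_F(\log\log(1/\varepsilon))$, unless the support of the noise ends exactly at $\pm1$. The doubly logarithmic factor disappears when $\omega$ has the order of a power. For example, under Bradley–Terry noise, (1) is at least of order $m^2/\varepsilon^2$, and the true complexity is $\Theta\big((d(\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$.

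## 2 Related Work

**Learning Utilities From Comparisons:** Besides [1], Zhu et al. [2] analyze maximum likelihood under Bradley–Terry noise. With a well-conditioned design, their result gives $O((m+\log(1/\delta))/\varepsilon^2)$ samples. Recent elicitation methods treat exact or bounded-error answers [3, 4]. We know of no earlier nearly matching bounds for general noise laws in this model.

**Active Learning of Halfspaces With Noise:** For a constant flip probability, Chen et al. [5] use $O(m\log(m/(\varepsilon\delta)))$ synthesized queries. In a pool-based model, Zhang and Li [7] use $\tilde O(m\varepsilon^{-2\alpha})$ labels when the advantage at margin $r$ is at least of order $r^\alpha$. They allow noise that is not a function of the margin. In our model, (2) removes their logarithmic factors, replaces $m$ by $d(\varepsilon)$, and can have a smaller exponent. We take from [6, 7] the idea of running online mirror descent at shrinking scales, with an $\ell_p$ regularizer to exploit sparsity.

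**Noisy Search and One-Bit Estimation:** The case $m=2$ is close to noisy binary search with monotone probabilities [9], where Gretta and Price [10] obtained an additive confidence term. Our backtracking adapts that of [8, 9] to steps of unequal cost. Adaptive thresholds appear in one-bit mean estimation [11, 12] and compressed sensing [13]. Expressing rates through a Hellinger modulus goes back to Donoho and Liu [14], and $d(r)$ reflects the classical entropy of the $\ell_1$ ball [15]. Our information bound adapts the splitting idea behind Thomas's bound for multiple access channels with feedback [16].

## 3 Preliminaries

The utility of a candidate $x$ is $w^{*T}\phi(x)$. The embedding $\phi$ is known and takes values in $[0,1]^m$, with $m\ge2$. The unknown $w^*$ lies in $\mathcal W=\{w\ge0:\|w\|_1=1\}$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless marked otherwise.

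We identify a comparison $(x,x')$ with the *query* $v=\phi(x')-\phi(x)\in[-1,1]^m$. Given the past, its answer $y\in\{0,1\}$ satisfies
$$\Pr(y=1)=F(w^{*T}v),\qquad F(x)=\Pr(\zeta<x)+\tfrac12\Pr(\zeta=x),$$
for a symmetric noise variable $\zeta$. Thus $F$ is nondecreasing and $F(x)+F(-x)=1$. In [1], $\zeta$ is the difference of two i.i.d. perturbations, and $F$ is continuous unless $\zeta=0$. We need neither property until Section 6.

The learner may choose any $v\in[-1,1]^m$, by inverting $\phi$ at the positive and negative parts of $v$. For continuous $F$, inversion to arbitrary precision suffices, as assumed in [1]. Indeed, changing each of $n$ answer probabilities by at most $\delta/n$ changes the failure probability by at most $\delta$.

**Definition 1 (Query complexity).** Given $F$ and $m$, let $N(\varepsilon,\delta)$ be the least $n$ such that some randomized adaptive algorithm with at most $n$ queries achieves $\Pr(\|\hat w-w^*\|\le\varepsilon)\ge1-\delta$ for every $w^*\in\mathcal W$.

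**Definition 2 (Noise moduli).** For $0<r\le1$, let
$$\omega(r)=\sup_{|t|<1}\Big[\sqrt{F\big(t+\tfrac{1-|t|}2r\big)}-\sqrt{F\big(t-\tfrac{1-|t|}2r\big)}\Big].$$
For $r\ge0$, let
$$\bar\omega(r)=\sup\big\{|\sqrt{F(x)}-\sqrt{F(x')}|:\ x,x'\in[-1,1],\ |x-x'|\le r\big\}.$$

Both moduli are nondecreasing, and $\omega\le\bar\omega\le1$. They differ only in that the intervals defining $\omega$ shrink near $\pm1$. They satisfy
$$\omega(r)\le\lceil2r/r'\rceil\,\omega(r')\quad(r'\le r),\qquad \bar\omega(r)\le(1+r/r')\,\bar\omega(r')\quad(r'>0).\tag{3}$$
Both inequalities follow by cutting an interval into equal pieces. For the first, note that every $t'$ in the interval centered at $t$ has $1-|t'|\ge(1-|t|)/2$.

We assume that $F$ is not constant on $(-1,1)$, so that $\omega>0$. We also use $1\le d(r)\le d(r/2)\le4d(r)$ for $r\le1$, and write $E_i=\sum_{j=i}^Jd(r_j)$.

## 4 Active Learning

Since $w^{*T}\mathbf 1=1$, adding $t\mathbf 1$ to a query shifts its utility gap by exactly $t$. The learner can therefore place its queries wherever $\sqrt F$ is steep.

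**Definition 3 (Window).** A *window at scale* $r\in(0,1]$ is a tuple $(t,p,\gamma,P)$ with $|t|<1$, $p=F(t)$ and $\gamma>0$ such that, for $\beta=(1-|t|)/2$,
$$F(t+\beta r/16)-F(t-\beta r/16)\ge\gamma,\qquad F(t+\beta r/16)\le P\le1 .$$
Its *strength* is $\gamma^2/P$.

One window per scale is all that our algorithm needs to know about $F$.

### 4.1 Refining a Weight Estimate

Our basic step takes a guess $z$ and either improves it or reports that it was poor. At scale $r$, let $q=\max\{2,\log(mr^2)\}$ and $a=q/(q-1)$, and define
$$|x|_r^2=\frac{\|x\|_a^2}{4r^{4/q}}+\frac{\|x\|^2}{r^2},\qquad\Psi(w)=\tfrac12|w-z|_r^2 .$$
Let $D(w,w')=\Psi(w)-\Psi(w')-\nabla\Psi(w')^T(w-w')$ be the Bregman divergence of $\Psi$.

**Algorithm 1: Refine.** *Input:* $z\in\mathcal W$, a scale $r$, a window at that scale, and a length $n$.

1. Set $z_0=z$, $\sigma=\sqrt{d(r)/(nP)}$ and $\eta=\sigma/(30\,r\,d(r))$.
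2. For $k=0,\dots,n-1$:
   - Draw $s_k$ uniformly from $\{\pm1\}^m$.
   - Query $v_k=t\mathbf 1+\beta\big(s_k-(z_k^Ts_k)\mathbf 1\big)$ and receive $y_k$.
   - Set $z_{k+1}=\arg\min_{w\in\mathcal W}\{D(w,z_k)-\eta(y_k-p)s_k^Tw\}$.
   - If $\|z_{k+1}-z\|>Br$, stop and **reject**.
3. Return $\bar z=\frac1n\sum_{k<n}z_k$.

The queries are legal, since $\|v_k\|_\infty\le|t|+2\beta=1$. Each one requires a single strongly convex minimization over the simplex.

**Lemma 1.** *There are absolute constants $A,B\ge1$ with the following property. For any $z,w^*\in\mathcal W$ and $n\ge A\,d(r)P/\gamma^2$, with probability at least $1-e^{-8d(r)}$:*

*(a) if $\|z-w^*\|\le2r$, then Algorithm 1 does not reject;*

*(b) if it does not reject, then $\|\bar z-w^*\|\le r/4$.*

The proof is in Appendix A. Part (b) holds however far $z$ is from $w^*$, and this lets us repair earlier mistakes.

### 4.2 Estimating Utility Parameters

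A union bound over the scales would cost $\log(J/\delta)$ at each scale. We avoid it by backtracking. Suppose that for $j=0,\dots,J$ we have a window at scale $r_j$ of strength at least $h_j>0$, where
$$h_j/16\le h_{j+1}\le h_j .\tag{4}$$
Put $n_j=\lceil A\,d(r_j)/h_j\rceil$, $S=\sum_jn_j$, $\theta=h_J/(2A)$ and $T=2S+1000\log(1/\delta)/\theta$.

**Algorithm 2: Active Learning With Backtracking.**

1. Start at level $j=0$, with any $z^{(0)}\in\mathcal W$ and an empty list $Z$.
2. While the total charge is below $T$, call Refine on $z^{(j)}$ at scale $r_j$ with length $n_j$, and charge $n_j$.
   - If it rejects, set $j\leftarrow\max\{j-1,0\}$.
   - If it returns $\bar z$ and $j<J$, set $z^{(j+1)}\leftarrow\bar z$ and $j\leftarrow j+1$.
   - Otherwise, append the returned point to $Z$.
3. Output a member of $Z$ lying within $r_J/2$ of more than half of $Z$. If there is none, output any point.

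**Proposition 2.** *For $\varepsilon,\delta\in(0,1)$, Algorithm 2 has error at most $\varepsilon$ with probability at least $1-\delta$. It makes $O\big(\sum_jd(r_j)/h_j+\log(1/\delta)/h_J\big)$ queries.*

*Proof.* We have $n_j\le n_{j+1}\le64n_j$. The final charge $T'$ satisfies $T\le T'\le T+n_J$, which gives the query bound.

Say that a call *fails* if it violates (a) or (b) of Lemma 1. Let $f_j$ count the failed calls at level $j$, with $f_{-1}=0$, and put $\Phi=\sum_jf_jn_j$. Since $\theta n_j\le d(r_j)$, a call at level $j$ satisfies, given the past,
$$\mathbb E\,e^{\theta n_j1\{\text{fail}\}}\le1+e^{-8d(r_j)}\,\theta n_j\,e^{d(r_j)}\le e^{\theta n_j/1000}.$$
The number of calls is bounded, so $\mathbb E\,e^{\theta(\Phi-T'/1000)}\le1$. By Markov's inequality, with probability at least $1-\delta$,
$$\Phi\le T'/1000+\log(1/\delta)/\theta\le T'/500 .$$
We work on this event.

Let $R_j$ count the rejections at level $j$. If a rejection is not a failure, then $\|z^{(j)}-w^*\|>2r_j$. As $\mathcal W$ has diameter $\sqrt2$, we then have $j\ge1$, and $z^{(j)}$ came from a failed call at level $j-1$. This guess is overwritten before level $j$ is visited again. Hence $R_j\le f_j+f_{j-1}$, and so $\sum_jR_jn_j\le65\Phi$.

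At a level $j<J$, at most $1+R_{j+1}$ calls return a point. Therefore
$$T'\le S+2\sum_jR_jn_j+|Z|n_J\le T'/2+130\Phi+|Z|n_J .$$
It follows that $|Z|n_J\ge0.24\,T'>2\Phi\ge2f_Jn_J$. Thus more than half of $Z$ lies within $r_J/4$ of $w^*$. Each of these points qualifies in step 3, and every qualifying point is within $r_J/2$ of one of them. The error is at most $3r_J/4\le\varepsilon$. ∎

Choosing nearly optimal windows gives our main result.

**Theorem 3.** *For every symmetric noise law as in Section 3, every $m\ge2$ and all $\varepsilon,\delta\in(0,1)$,*
$$N(\varepsilon,\delta)\lesssim\sum_{j=0}^J\frac{d(r_j)}{\omega(r_j)^2}+\frac{\log(1/\delta)}{\omega(\varepsilon)^2}.$$

*Proof.* At scale $r_j$, choose $t$ attaining at least half the supremum that defines $\omega(r_j/16)$. Write $F_\pm=F(t\pm\beta r_j/16)$, and take $\gamma=F_+-F_-$ and $P=F_+$. Then
$$\gamma^2/P\ge(\sqrt{F_+}-\sqrt{F_-})^2\ge h_j:=\omega(r_j/16)^2/4 .$$
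By (3), these $h_j$ satisfy (4), and moreover $h_j\gtrsim\omega(r_j)^2$ and $h_J\gtrsim\omega(\varepsilon)^2$. Apply Proposition 2. ∎

By (3), $\omega(r)\ge r\,\omega(1)/3$. Hence $O_F\big((d(\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ queries always suffice. This holds even if $F$ is constant near zero, in which case (1) is infinite for small $\varepsilon$.

## 5 Limits of Active Learning

### 5.1 Bounding the Information in the Answers

An adaptive query can be correlated with the unknown weights, so its utility gap need not concentrate. We get around this by splitting the independent components of the prior at random.

**Lemma 4.** *Let $w=w_0+\sum_{i=1}^k\xi_i\in\mathcal W$, where $w_0$ is fixed and the $\xi_i$ are independent with $\|\xi_i\|_1\le R/\sqrt k$. Let $\mathcal T$ consist of the random seed and the $n$ answers of an adaptive algorithm run on $w$. Then $I(w;\mathcal T)\lesssim n\,\bar\omega(R)^2$.*

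*Proof.* Put $h=\bar\omega(R)^2$ and $\pi(x')=(F(x')+h)/(1+2h)$. We first show that for $x,x'\in[-1,1]$ and $\rho=1+|x-x'|/R$, the Bernoulli divergence satisfies
$$\mathrm{KL}\big(F(x)\,\|\,\pi(x')\big)\le48\rho^4h.\tag{5}$$
Negating $x$ and $x'$ if necessary, assume $f=F(x')\le\frac12$. Then $\pi=\pi(x')$ satisfies $\pi(1-\pi)\ge(f+h)/6$ and $|\pi-f|\le h$. By (3), $|\sqrt{F(x)}-\sqrt f|\le\rho\sqrt h$, so
$$|F(x)-\pi|\le2\rho\sqrt{hf}+\rho^2h+h\le2\rho^2\sqrt{2h(f+h)} .$$
Now (5) follows from $\mathrm{KL}\le(F(x)-\pi)^2/(\pi(1-\pi))$.

Fix $K\subseteq\{1,\dots,k\}$. For the $l$-th query $v_l$, let $x_l=w^Tv_l$, and let $x_l'$ be $v_l^T(w_0+2\sum_{i\notin K}\xi_i)$ clipped to $[-1,1]$. The value $x'_l$ is determined by $\xi_{K^c}$ and the earlier transcript. The chain rule and the variational upper bound on mutual information therefore give
$$I(\xi_K;\mathcal T\mid\xi_{K^c})\le\sum_{l=1}^n\mathbb E\,\mathrm{KL}\big(F(x_l)\,\|\,\pi(x_l')\big).$$
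Moreover,
$$|x_l-x_l'|\le\Big|\sum_{i\in K}v_l^T\xi_i-\sum_{i\notin K}v_l^T\xi_i\Big| .$$
Average over a uniformly random $K$, independent of the whole experiment. Given $v_l$ and $\xi$, the last difference is a Rademacher sum with variance at most $R^2$ and fourth moment at most $3R^4$. So $\mathbb E\rho^4\le32$, and (5) yields $\mathbb E_K\,I(\xi_K;\mathcal T\mid\xi_{K^c})\lesssim nh$.

Finally, independence of the $\xi_i$ gives
$$I(w;\mathcal T)\le I(\xi_K;\mathcal T\mid\xi_{K^c})+I(\xi_{K^c};\mathcal T\mid\xi_K).$$
Since $K^c$ is also uniform, averaging over $K$ proves the lemma. ∎

### 5.2 Counting Necessary Queries

**Theorem 5.** *For every noise law as in Section 3, every $m\ge2$, $\varepsilon\le1/400$ and $\delta\le1/8$,*
$$N(\varepsilon,\delta)\gtrsim\max_{0\le i\le J}\frac{E_i}{\bar\omega(r_i)^2}\ \ge\ \frac1{1+\log(J+1)}\sum_{j=0}^J\frac{d(r_j)}{\bar\omega(r_j)^2}.\tag{6}$$
*If $\omega(4\varepsilon)^2\le\frac12$, then also $N(\varepsilon,\delta)\gtrsim\log(1/\delta)/\omega(\varepsilon)^2$.*

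*Proof.* Consider a successful algorithm with $n$ queries. If every ball of radius $\varepsilon$ has prior mass at most $\nu\le\frac14$, Fano's inequality gives
$$I(w;\mathcal T)\ge\tfrac34\log(1/\nu)-\log2\ge\tfrac14\log(1/\nu).$$
We combine this with Lemma 4 for two priors.

*A dense prior.* Suppose $100\varepsilon\le R\le1/\sqrt m$, and put $k=\lfloor m/2\rfloor$. Let $w_0$ be uniform on the first $2k$ coordinates. Let $\xi_i=\vartheta_i(e_{2i-1}-e_{2i})$, with $\vartheta_i$ uniform on the centered interval of length $R/\sqrt k$. Then $w\in\mathcal W$. A $k$-dimensional ball of radius $\varepsilon$ has volume at most $(5\varepsilon/\sqrt k)^k$, so we may take $\nu=(5\varepsilon/R)^k$. Hence
$$n\gtrsim m\log(R/\varepsilon)/\bar\omega(R)^2 .\tag{7}$$

*A sparse prior.* Suppose $100\varepsilon>1/\sqrt m$. Put $k=\lfloor(400\varepsilon)^{-2}\rfloor\in[1,m/16]$ and $b=\lfloor m/k\rfloor$, so that $b\ge\max\{16,\,e+m\varepsilon^2\}$. Take $k$ disjoint blocks of $b$ coordinates. Let $w_0=0$, and let $\xi_i$ put weight $1/k$ on a uniformly random coordinate of block $i$. Lemma 4 applies with $R=1/\sqrt k\le600\varepsilon$.

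Two such vectors in the same $\varepsilon$-ball differ in at most $2\varepsilon^2k^2\le k/4$ blocks. A ball therefore contains at most $2^kb^{k/4}\le b^{k/2}$ of them, and we may take $\nu=b^{-k/2}$. With (3), this gives
$$n\gtrsim d(\varepsilon)/\bar\omega(\varepsilon)^2 .\tag{8}$$
When $100\varepsilon\le1/\sqrt m$, inequality (8) follows from (7) with $R=100\varepsilon$. So (8) always holds.

*Combining the scales.* For $r>1/\sqrt m$ we have $d(r)\asymp\log(e+mr^2)/r^2$, so the terms of $E_i$ at such scales sum to at most a constant times the last of them. Every other term equals $m$. With $R=\min\{r_i,1/\sqrt m\}$, we get
$$E_i\lesssim d(\varepsilon)+m\max\{0,\log(R/\varepsilon)\}.\tag{9}$$
If $R\ge100\varepsilon$, then (7) gives $n\gtrsim E_i/\bar\omega(r_i)^2$. Otherwise $E_i\lesssim d(\varepsilon)$, and (8) and (3) give the same conclusion. The second inequality in (6) follows by summing $d(r_j)/E_j\le1/(J-j+1)$ over $j$.

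*The confidence term.* The algorithm must distinguish $w^\pm=(\frac12\pm\varepsilon,\frac12\mp\varepsilon,0,\dots,0)$. For a query $v$, put $t=(v_1+v_2)/2$. The two utility gaps are $t\pm\varepsilon(v_1-v_2)$, and $|v_1-v_2|\le2(1-|t|)$. By the definition of $\omega$ and the symmetry of $F$, the two answer distributions have Hellinger affinity at least $1-\omega(4\varepsilon)^2$.

By induction on the queries, the transcripts have affinity at least $(1-\omega(4\varepsilon)^2)^n\ge e^{-2n\omega(4\varepsilon)^2}$. A test with both errors at most $\delta$ forces the affinity to be at most $2\sqrt\delta$, by Cauchy–Schwarz. Thus $n\ge\log(1/(4\delta))/(4\omega(4\varepsilon)^2)$, and (3) finishes the proof. ∎

## 6 Random Utility Models

From now on $\zeta=\tilde\zeta'-\tilde\zeta$ with i.i.d. perturbations, as in [1]. Recall that $g(r)=F(r)-\frac12$, and put
$$Q(r)=\sum_{i\in\mathbb Z}\Pr\big(ir\le\tilde\zeta<(i+1)r\big)^2 .$$

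**Proposition 6.** *Whenever $|x-x'|\le r$, we have $|F(x)-F(x')|\le3Q(r)\le6g(r)$. In particular, $g\asymp Q$ and $g(kr)\le6k\,g(r)$ for integers $k\ge1$. Moreover, on $(0,1]$:*

*(a) if $F(-1)>0$, then $\omega\asymp_F\bar\omega\asymp_Fg$;*

*(b) if $F(-1+b)=0$ for some $b>0$, then $\omega\asymp_F\bar\omega$.*

*Proof.* If the two perturbations lie in the same bin $[ir,(i+1)r)$, then $|\zeta|<r$. So $Q(r)\le2g(r)$. If $\zeta$ lies in a given closed interval of length $r$, the difference of the two bin indices takes one of at most three values. By Cauchy–Schwarz, each value has probability at most $Q(r)$.

For (a), taking $t=0$ gives $\omega(r)\ge g(r/2)\ge g(r)/12$, while the first claim gives $\bar\omega(r)\le3g(r)/\sqrt{F(-1)}$.

For (b), only intervals inside $[-1+b,1-b]$ matter. Cutting them into pieces of length at most $br$ gives $\bar\omega(r)\le\lceil1/b\rceil\,\omega(r)$. ∎

**Corollary 7.** *Suppose $F$ is continuous and the extreme points of the support of $\zeta$ are not exactly $\pm1$. There is $\varepsilon_F>0$ such that for all $m\ge2$, $\varepsilon\le\varepsilon_F$ and $\delta\le1/8$,*
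$$\frac{U}{\log\log(1/\varepsilon)}\lesssim_FN(\varepsilon,\delta)\lesssim U .$$
*If also $\omega(r)\asymp_Fr^\alpha$ with $\alpha>0$, then $N(\varepsilon,\delta)\asymp_F(d(\varepsilon)+\log(1/\delta))/\varepsilon^{2\alpha}$.*

*Proof.* One of the cases of Proposition 6 applies, and continuity gives $\omega(4\varepsilon)^2\le\frac12$ for small $\varepsilon$. Use Theorems 3 and 5. In the power case, the sum in (2) has the order of its last term, which is matched by $i=J$ in (6). ∎

For the two standard models, the constants are uniform in the noise level.

**Corollary 8.** *Let $F(x)=F_1(x/\tau)$, where $F_1$ is the standard logistic or Gaussian c.d.f. For all $\tau>0$ and $\varepsilon\le1/400$,*
$$N(\varepsilon,1/8)\asymp E_0+\tau^2d(\varepsilon)/\varepsilon^2 .$$
*For $\tau=1$ and all $\delta\le1/8$, we have $N(\varepsilon,\delta)\asymp(d(\varepsilon)+\log(1/\delta))/\varepsilon^2$.*

*Proof.* The function $\sqrt{F_1}$ is Lipschitz, and $\omega(r)\ge g(r/2)$. Hence $\omega(r)\asymp\bar\omega(r)\asymp\min\{1,r/\tau\}$. Apply Theorem 3, and Theorem 5 with $i=0$ and $i=J$. ∎

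The growth of $F$ at zero does not determine the complexity. Fix $\alpha\in(0,1)$, and let constants depend on $\alpha$. For both laws below, summing the squared bin masses gives $g(r)\asymp Q(r)\asymp r^\alpha$.

- If $\tilde\zeta$ is Gamma distributed with shape $\alpha/2$, then Proposition 6(a) applies. So $N\asymp(d(\varepsilon)+\log(1/\delta))/\varepsilon^{2\alpha}$.
- If $2\tilde\zeta$ has the Beta$(\alpha/2,\alpha/2)$ law, then $F(-\frac12)=0$ and $F(-\frac12+r)\gtrsim r^\alpha$. Also $\bar\omega(r)^2\le6g(r)$, so Proposition 6(b) gives $\omega(r)\asymp r^{\alpha/2}$. So $N\asymp(d(\varepsilon)+\log(1/\delta))/\varepsilon^{\alpha}$.

For the first law, with $\varepsilon\le1/\sqrt m$ and constant $\delta$, order $m/\varepsilon^{2\alpha}$ queries are necessary. The second factor of (1) is then only of order $m^\alpha/\varepsilon^{2\alpha}$.

Finally, improving on (1) does not require full knowledge of $F$.

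**Corollary 9.** *A learner that knows only $g(\varepsilon)$ can achieve error $\varepsilon$ with probability $1-\delta$ using*
$$O\left(\frac{m\log\big(2+1/(\varepsilon\sqrt m)\big)+\log(1/\delta)}{g(\varepsilon)^2}\right)$$
*queries. A learner that knows nothing about the perturbation law can, with probability $1-2\delta$, achieve error $\varepsilon$ and stop within*
$$O\left(\sum_{j=0}^J\frac{d(r_j)+\log\big((J+1)\log(2/g(r_j))/\delta\big)}{g(r_j)^2}\right)$$
*queries.*

*Proof.* By Proposition 6, $(0,\frac12,\gamma/96,1)$ is a window at scale $r$ whenever $0<\gamma\le g(r)$. For the first claim, use $\gamma=g(\varepsilon)/12$ at every scale, and apply Proposition 2 and (9).

For the second, the query $r_j\mathbf 1$ has mean answer $\frac12+g(r_j)$, whatever $w^*$ is. For $l=1,2,\dots$, estimate $g(r_j)$ by $\hat g$ from $2^l$ such queries, and put $\Delta^2=2^{-l-1}\log(4l^2(J+1)/\delta)$. Stop when $\hat g\ge3\Delta$, and set $\gamma_j=\hat g-\Delta$.

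By Hoeffding's inequality, with probability at least $1-\delta$ every estimate is within its $\Delta$ of the truth. Then $\gamma_j\in[g(r_j)/2,g(r_j)]$, and sampling stops by the time $\Delta\le g(r_j)/4$, within the stated budget. The numbers
$$h_j=\min_{0\le i\le J}16^{\max\{i-j,0\}}(\gamma_i/96)^2$$
satisfy (4), and $h_j\gtrsim g(r_j)^2$ by Proposition 6. Apply Proposition 2. ∎

## 7 Conclusion

The cost of actively estimating a linear utility is governed by the local dimension of the simplex and the modulus of continuity of $\sqrt F$. Two gaps remain. For irregular moduli, our bounds can differ by a factor $\log\log(1/\varepsilon)$. When the noise support ends exactly at $\pm1$, both theorems still hold, but $\omega$ and $\bar\omega$ may have different orders. As in [1], we also rely on synthesizing queries, and the corresponding question for a fixed pool of candidates is left open.

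## References

[1] L. Ge, B. Juba, Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.

[2] B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. ICML, 2023.

[3] I. Zilberstein, I. Anagnostides, Z. Sollie, A. Kilic, T. Sandholm. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620, 2026.

[4] J. Wei, J. Liu, H. Xu. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418, 2026.

[5] L. Chen, H. Hassani, A. Karbasi. Near-optimal active learning of halfspaces via query synthesis in the noisy setting. AAAI, 2017.

[6] C. Zhang, J. Shen, P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. NeurIPS, 2020.

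[7] C. Zhang, Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. COLT, 2021.

[8] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[9] R. Karp, R. Kleinberg. Noisy binary search and its applications. SODA, 2007.

[10] L. Gretta, E. Price. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840, 2023.

[11] A. Kipnis, J. Duchi. Mean estimation from one-bit measurements. arXiv:1901.03403, 2019.

[12] I. Lau, J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.

[13] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. arXiv:1407.8246, 2014.

[14] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Ann. Statist., 1991.

[15] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. J. Approx. Theory, 1984.

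[16] J. Thomas. Feedback can at most double Gaussian multiple access channel capacity. IEEE Trans. Inf. Theory, 1987.

[17] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

## A: Proof of Lemma 1

Write $d=d(r)$, $X_k=s_k^T(w^*-z_k)$, $\kappa=\sigma r$ and $M=\|w^*-z\|+Br$. The $k$-th query has utility gap $t+\beta X_k$. At every step that is executed, $\|w^*-z_k\|\le M$. We take $A\ge1024$. Since $\gamma\le P$,
$$\sigma\le\frac{\gamma}{P\sqrt A}\le\frac1{32}.\tag{10}$$

**Step 1: a deterministic inequality.** For $x\in\mathcal W-\mathcal W$, interpolation gives $\|x\|_a\le\|x\|_1^{1-2/q}\|x\|^{2/q}\le2\|x\|^{2/q}$. Hence
$$|x|_r\le\sqrt2\max\{1,\|x\|/r\}.\tag{11}$$
For $1<a\le2$, the function $\frac12\|\cdot\|_a^2$ is $(a-1)$-strongly convex with respect to $\|\cdot\|_a$ [17]. As $a-1\ge1/q$,
$$D(w,w')\ge\frac{\|w-w'\|_a^2}{8qr^{4/q}}+\frac{\|w-w'\|^2}{2r^2}.\tag{12}$$
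Write $D_k=D(w^*,z_k)$. The optimality condition for $z_{k+1}$ and the three-point identity give
$$\eta(y_k-p)X_k\le D_k-D_{k+1}+\eta(y_k-p)s_k^T(z_{k+1}-z_k)-D(z_{k+1},z_k).$$
By Hölder's inequality and (12), the last two terms sum to at most $2q(mr^2)^{2/q}\eta^2(y_k-p)^2$. Both choices of $q$ give $2q(mr^2)^{2/q}\le30dr^2$, and $30dr^2\eta=\kappa$. Therefore
$$\eta G_k\le D_k-D_{k+1},\qquad\text{where }G_k=(y_k-p)X_k-\kappa(y_k-p)^2 .\tag{13}$$

**Step 2: an exponential moment.** Let $\lambda=\sigma/M$ and $L_k=\max\{\|w^*-z_k\|-r/8,\,0\}$. We claim that, given the past,
$$\mathbb E\,e^{-\lambda G_k}\le\exp\big(C_1P\sigma^2-\lambda\gamma L_k/100\big)\tag{14}$$
for an absolute constant $C_1$ that does not depend on $A$ or $B$.

Drop the index $k$. Put $f=F(t+\beta X)$ and $x=\lambda(X-\kappa(1-2p))$. Since $(y-p)^2=(1-2p)(y-p)+p(1-p)$,
$$-\lambda G=-(y-p)x+\lambda\kappa p(1-p)\le-(y-p)x+P\sigma^2 .$$
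With $\psi(x)=e^{px}-e^{-(1-p)x}$, we have
$$\mathbb E\big[e^{-(y-p)x}\mid s\big]=\big[pe^{-(1-p)x}+(1-p)e^{px}\big]-(f-p)\psi(x).$$
By Taylor's theorem, the bracket on the right is at most $1+px^2e^{|x|}$. Also $|x|\le\sigma(|X|/M+1)$, and $X/M$ is 1-sub-Gaussian. So the bracket has mean at most $1+O(P\sigma^2)$.

The function $\psi(x)$ has the sign of $x$, and $1-e^{-|x|}\le|\psi(x)|\le e^{|x|}-1$. We bound $(f-p)\psi(x)$ from below as follows.

- If $|X|\le\kappa$, then $f,p\in[0,P]$ and $|x|\le2\sigma^2$. So $(f-p)\psi(x)\ge-4P\sigma^2$.
- If $|X|>\kappa$, then $x$ has the sign of $X$. Monotonicity of $F$ gives $(f-p)\psi(x)\ge0$.
- Suppose $\rho=\|w^*-z_k\|\ge r/8$. We have $\mathbb EX^2=\rho^2$ and $\mathbb EX^4\le3\rho^4$. By the Paley–Zygmund inequality and symmetry, each of the events $X\ge\rho/2$ and $X\le-\rho/2$ has probability at least $3/32$. On them, $|X|\ge r/16>\kappa$ and $|x|\ge\lambda\rho/4$, so $|\psi(x)|\ge\lambda\rho/8$. On the first, $f-p\ge F(t+\beta r/16)-p$, and on the second, $p-f\ge p-F(t-\beta r/16)$. Together the two events contribute at least $3\lambda\gamma\rho/256$ to $\mathbb E[(f-p)\psi(x)]$.

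These estimates and $1+u\le e^u$ prove (14).

**Step 3: the two guarantees.** By (14), the process
$$\exp\sum_{k<l}\big(-\lambda G_k-C_1P\sigma^2+\lambda\gamma L_k/100\big),$$
stopped when the algorithm ends, is a nonnegative supermartingale. By Ville's inequality, it stays below $e^{8d}$ with probability at least $1-e^{-8d}$. We work on this event.

Note that $nP\sigma^2=d$ and $\eta d/\lambda=M/(30r)$. With $C_2=(C_1+8)/30$, inequality (13) gives, for every iterate $z_l$ that is computed,
$$D_l+\frac{\eta\gamma}{100}\sum_{k<l}L_k\le D_0+C_2M/r .\tag{15}$$

For (a), suppose $\|w^*-z\|\le2r$. Then $M\le(B+2)r$, and $D_0=\Psi(w^*)\le4$ by (11). Fix $B>2$ with $(B-2)^2/2>4+C_2(B+2)$. A rejection at $z_l$ would imply $\|w^*-z_l\|>(B-2)r$, and so $D_l>(B-2)^2/2$ by (12). This contradicts (15).

For (b), suppose there is no rejection. Since $\Psi$ is half a squared norm centered at $z$, we have $\nabla\Psi(z_n)^T(z_n-z)=2\Psi(z_n)$, and $\nabla\Psi(z_n)$ has dual norm $|z_n-z|_r$. With (11), this gives
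$$D_0-D_n=\nabla\Psi(z_n)^T(w^*-z)-\Psi(z_n)\le|z_n-z|_r\,|w^*-z|_r\le2BM/r .$$
By (10), $1/(r\eta\gamma n)=30\sigma P/\gamma\le30/\sqrt A$. Hence (15) and convexity of the norm yield
$$\|\bar z-w^*\|\le\frac r8+\frac1n\sum_{k<n}L_k\le\frac r8+\frac{3000(2B+C_2)}{\sqrt A}\,M .$$
Fix $A$ so that the coefficient of $M$ is at most $1/(32B)$. Since $\|\bar z-z\|\le Br$, we have $M\le\|\bar z-w^*\|+2Br$. Therefore $\frac{31}{32}\|\bar z-w^*\|\le\frac{3r}{16}$, and so $\|\bar z-w^*\|\le r/4$. ∎
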